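# Synergy and Structural Balance Beyond Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antibalanced correlations make Gaussian systems synergy-dominated, and simulations suggest that this link survives in nonlinear models. We prove two non-Gaussian extensions, valid at any system size and any strength of dependence with finite total correlation. First, real variables have nonpositive O-information if every triple, given any set of other variables, has stochastically monotone pairs whose signs form an antibalanced triangle. Second, a fully observed equilibrium system with pairwise couplings can be synergy-dominated only if its coupling graph contains a negative odd cycle. This holds for scalar variables with monotone couplings and arbitrary on-site potentials, and for isotropic unit-vector and planar spins. It covers Ising models in arbitrary fields, Heisenberg models without a field, and identical Stuart–Landau oscillators with symmetric real couplings. We determine when the O-information vanishes in the first result, and for balanced couplings in the second. Each extension contains the Gaussian theorem.

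---

*Introduction.*—A group of variables can carry information that is invisible in its parts, even when the variables interact only in pairs. The O-information $\Omega$ [1] weighs such synergy against redundancy, with $\Omega<0$ when synergy dominates. When do the signs of the pairwise relations decide the sign of $\Omega$?

Frustration was first tied to synergy in small spin systems [2] and Gaussian triplets [3]. Caprioglio, Mediano and Berthouze [4] then proved that antibalanced correlations force $\Omega<0$ in Gaussian systems of any size. They also showed that weakly coupled Ornstein–Uhlenbeck (OU) processes with balanced couplings cannot be synergy-dominated. Their proofs expand a log-determinant, and their evidence for Ising spins and Stuart–Landau (SL) oscillators is numerical. Later work has studied Gaussian triplets [5,6] and discrete systems near the uniform distribution [7]. Separately, an entropy bound of Ref. [8] amounts to $\Omega\le0$ for a uniformly random matroid basis.

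We replace the determinant by the trace of an operator that runs around a triangle. Up to normalization, this trace is at most one when the operator reverses order, and at least one when it preserves order. The approach draws on the relation between co-information and the Kirkwood approximation [2,9], and on the transfer-matrix analysis of a single loop in belief propagation [10]. The closest earlier inequality is Ruozzi's bound on the partition functions of graph covers [11]. Together with Ref. [12], it gives another route to the non-strict form of our Eq. (6) for binary spins.

In this letter we prove that antibalanced dependence produces synergy without any Gaussian assumption (Theorem 1). We then prove, for three classes of nonlinear equilibrium systems at every coupling strength, that balanced couplings produce redundancy (Theorem 2) and that synergy requires a negative odd cycle (Theorem 3). Complete proofs are in the Supplemental Material (SM).

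*Notation and preliminaries.*—The sign of a cycle in a signed graph is the product of its edge signs. The graph is *balanced* if all cycles are positive, and *antibalanced* if each cycle of length $k$ has sign $(-1)^k$. *Switching* a vertex reverses the signs of its edges. A graph is balanced (antibalanced) exactly when switching can make all its edges positive (negative) [13].

For $\mathbf X=(X_1,\dots,X_N)$, the total correlation $TC(\mathbf X)$ is the relative entropy of its law with respect to the product of its marginals. **We assume throughout that $TC(\mathbf X)<\infty$**, so all mutual informations below are finite. Logarithms are natural. The O-information is

$$\Omega(\mathbf X)=2\,TC(\mathbf X)-\sum_j I(X_j;\mathbf X_{-j}),\tag{1}$$

where $\mathbf X_{-j}$ omits $X_j$. It vanishes for $N\le2$, adds over independent subsystems, and is unchanged by $X_i\mapsto-X_i$.

The co-information $I(Y_1;Y_2;Y_3)=I(Y_1;Y_2)-I(Y_1;Y_2\mid Y_3)$ is symmetric in its arguments. In terms of densities with respect to a product measure,

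$$I(Y_1;Y_2;Y_3)=\mathbb E\,\omega,\qquad \omega=\log\frac{p_{12}\,p_{23}\,p_{13}}{p_{123}\,p_1\,p_2\,p_3}.\tag{2}$$

*Static systems.*—Outside the Gaussian family, covariance signs do not control $\Omega$ (SM III). We use Lehmann's regression dependence [14] instead. A pair of real variables $(Y,Y')$ *has sign* $\sigma\in\{\pm1\}$ if, for every bounded nondecreasing $\psi$, both

$$y\mapsto\sigma\,\mathbb E[\psi(Y')\mid Y=y]\quad\text{and}\quad y\mapsto\sigma\,\mathbb E[\psi(Y)\mid Y'=y]$$

are nondecreasing outside a null set. An independent pair has both signs.

A triple is *antibalanced* if its pairs can be given signs with product $-1$. We call $\mathbf X$ *conditionally antibalanced* if every triple is antibalanced given almost every value of any set of other variables, including the empty set. The signs may depend on the conditioning.

The following expansion has one term for each triangle and no remainder.

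*Proposition 1*—Let $L_{ijk}=\{l:i<l<k,\ l\ne j\}$. Then

$$\Omega(\mathbf X)=\sum_j I(\mathbf X_{<j};X_j;\mathbf X_{>j})=\sum_{i<j<k}I(X_i;X_j;X_k\mid\mathbf X_{L_{ijk}}).\tag{3}$$

The first equality is from Ref. [1], and the second follows by the chain rule.

***Theorem 1***—Let $\mathbf X$ be real-valued and conditionally antibalanced. Then every subsystem $\mathbf X_S$ satisfies

$$\Omega(\mathbf X)\le\Omega(\mathbf X_S)\le0 .$$

Moreover, $\Omega(\mathbf X)=0$ if and only if the variables split into mutually independent groups of size at most two.

The idea is to resample the variables once around a triangle, each given the previous one. The resulting Markov kernel reverses order. Its trace is at most one, for the same reason that a decreasing map has at most one fixed point. This trace bounds $\mathbb E\,e^{\omega}$, so every triangle in Eq. (3) contributes a nonpositive amount.

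A nonsingular Gaussian system with an antibalanced correlation graph is conditionally antibalanced (SM I D). Theorem 1 therefore contains Theorem 1 of Ref. [4], with strict inequality exactly when some variable is correlated with two others. It also applies to continuous, discrete and mixed laws, with no assumption on moments or support.

For example, consider log-concave units that compete through their sum:

$$p(x)\propto f_0(x_1+\dots+x_N)\prod_{i=1}^N f_i(x_i),\qquad x\in\mathbb R^N\text{ or }\mathbb Z^N.\tag{4}$$

Here $f_1,\dots,f_N$ are nondegenerate log-concave densities or mass functions supported on intervals, and $f_0$ is positive, bounded and strictly log-concave. Every such system with $N\ge3$ has $\Omega<0$.

*Dynamical systems.*—We turn from dependencies to the couplings that generate them. For symmetric $J$, the Langevin system

$$dX_i=\Big[-V_i'(X_i)+\sum_{j\ne i}J_{ij}X_j\Big]dt+d\mathcal W_i$$

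has equilibrium density proportional to $\exp[-2\sum_iV_i(x_i)+2\sum_{i<j}J_{ij}x_ix_j]$, when this is integrable. Quadratic $V_i$ give the OU processes of Ref. [4].

More generally, let $G$ be a signed graph, and consider

$$P(dx)=\frac1Z\exp\Big[\sum_{ij\in G}\Phi_{ij}(x_i,x_j)\Big]\prod_i\nu_i(dx_i),\tag{5}$$

with $\sigma$-finite measures $\nu_i$ and $0<Z<\infty$. We call this a *signed pairwise system* if it belongs to one of the following classes.

- **Scalar.** Here $x_i\in\mathbb R$, the $\nu_i$ are arbitrary, and the $\Phi_{ij}$ are continuous. For $x<x'$ and $y<y'$, each mixed difference
$$\Phi_{ij}(x',y')+\Phi_{ij}(x,y)-\Phi_{ij}(x,y')-\Phi_{ij}(x',y)$$
is zero or has the sign of the edge. These differences do not all vanish on the supports of $\nu_i$ and $\nu_j$.
- **Unit-vector.** Here $x_i$ lies on the unit sphere of $\mathbb R^n$, $n\ge2$, the $\nu_i$ are uniform, and $\Phi_{ij}=J_{ij}\,x_i\cdot x_j$.
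- **Planar.** Here $x_i\in\mathbb R^2\setminus\{0\}$, each $\nu_i$ is the product of an arbitrary amplitude measure and the uniform phase measure, and $\Phi_{ij}=J_{ij}\,x_i\cdot x_j$.

In the last two classes, the edge sign is that of $J_{ij}\ne0$.

***Theorem 2***—Let $\mathbf X$ be a signed pairwise system on a balanced graph. For every site $j$ and every partition of the other sites into sets $A$ and $C$,

$$I(\mathbf X_A;X_j;\mathbf X_C)\ge0,\tag{6}$$

and the inequality is strict if $j$ has a neighbour in each set. Consequently $\Omega(\mathbf X)\ge0$, with equality if and only if no site has two neighbours.

For the proof, we cut site $j$ into two copies, one coupled to $A$ and one to $C$. The cut system defines a transfer operator between the copies. Balance forces its leading eigenvalue to be at most $Z$. Hölder's inequality then gives $\mathbb E\,e^{-\omega/3}\le1$, which implies Eq. (6).

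Theorem 2 is a second extension of the Gaussian theorem. For covariance $\Sigma$,

$$\Omega=\tfrac12\sum_i\log\Sigma_{ii}-\tfrac12\sum_i\log(\Sigma^{-1})_{ii}-\log\det\Sigma .$$

This changes sign under $\Sigma\mapsto\Sigma^{-1}$, an instance of entropic conjugation [15]. An antibalanced covariance matrix, read as a precision matrix, has balanced couplings. Theorem 1 of Ref. [4] is thus equivalent to the scalar Gaussian case of Theorem 2.

Frustration confined to even cycles is still not enough for synergy.

***Theorem 3***—If a signed pairwise system has $\Omega(\mathbf X)<0$, then $G$ contains a negative cycle of odd length. If $G$ is complete, it contains an antibalanced triangle.

The proof splits $G$ at its cut vertices. In the absence of a negative odd cycle, each piece is balanced or bipartite, and both kinds have $\Omega\ge0$. Theorem 3 contains Theorems 2 and 3 of Ref. [4], and needs neither linearity nor weak coupling.

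*Application to model systems.*—Consider $N\ge3$ Ising spins with weight $\exp(\beta\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$ and all-to-all couplings $J_{ij}=\pm1$. For every $\beta>0$ and all fields $h_i$,

$$\Omega>0\ \text{ if no triangle is antibalanced},\qquad \Omega<0\ \text{ if every triangle is antibalanced}.\tag{7}$$

These are the two extremes of the enumeration in Ref. [4], which treated $N<10$ without a field.

The scalar class also contains networks of bistable units. The unit-vector class contains the XY and Heisenberg models. The planar class contains the stationary law of identical noisy SL oscillators with symmetric real couplings (SM III). For these oscillators our results concern the full complex states, whereas the simulations of Ref. [4] used their real parts.

*Conclusion.*—The connection between structural balance and synergy extends well beyond Gaussian statistics. Conditional antibalance gives $\Omega\le0$ for real variables, and in signed pairwise systems $\Omega<0$ requires a negative odd cycle. The examples in SM III mark the limits of these results. Theorem 1 fails if covariance signs are used or if the conditioning is omitted. Balance no longer excludes synergy when a unit is hidden or the couplings are nonreciprocal. We do not determine which negative odd cycles can produce synergy in nonlinear systems on sparse graphs.

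---

# Supplemental Material

Section I proves the static results, Sec. II proves the dynamical results, and Sec. III treats the models and counterexamples. The words "monotone" and "constant" are understood up to null sets.

We use the strict form of Chebyshev's covariance inequality: *two bounded, nonconstant, monotone functions of one real random variable have nonzero covariance.* Indeed, for an independent copy $Y'$ of $Y$,

$$2\,\mathrm{Cov}(\psi(Y),\chi(Y))=\mathbb E\big[(\psi(Y)-\psi(Y'))(\chi(Y)-\chi(Y'))\big].$$

The integrand has one sign. It is nonzero when $Y$ and $Y'$ lie in suitable lower and upper tails of positive probability.

## I. Derivation of the static results

### A. Proof of Proposition 1

By symmetry of the co-information,

$$I(\mathbf X_{<j};X_j;\mathbf X_{>j})=I(X_j;\mathbf X_{<j})+I(X_j;\mathbf X_{>j})-I(X_j;\mathbf X_{-j}).$$

Each of the first two terms sums over $j$ to $TC(\mathbf X)$. This gives the first equality in Eq. (3).

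In each argument, the co-information inherits the chain rule

$$I(Y_1,Y_1';Y_2;Y_3)=I(Y_1;Y_2;Y_3)+I(Y_1';Y_2;Y_3\mid Y_1).$$

Expand $\mathbf X_{<j}$ in the order $j-1,\dots,1$, and $\mathbf X_{>j}$ in the order $j+1,\dots,N$. This gives the second equality. ∎

### B. Antibalanced triples

*Lemma 1*—An antibalanced triple with finite total correlation has $I(Y_1;Y_2;Y_3)\le0$. If equality holds, at least two of its three pairs are independent.

*Proof.*

**Step 1: uniform marginals.** Since the total correlation is finite, the law has a density $p$ with respect to the product of its marginals. Let $q_i$ be the quantile function of $Y_i$, and put

$$c(u_1,u_2,u_3)=p(q_1(u_1),q_2(u_2),q_3(u_3)).$$

This is a probability density on $(0,1)^3$ with uniform marginals. Its pair marginals are $c_{ij}(u,v)=p_{ij}(q_i(u),q_j(v))$. The law of $\omega$ and the mutual informations are therefore unchanged.

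Define

$$(T_{ij}\psi)(u)=\int_0^1c_{ij}(u,v)\psi(v)\,dv .$$

This operator preserves constants and means, and its adjoint is $T_{ji}$.

For bounded monotone $\psi$, let $\bar\psi(y)$ be the average of $\psi$ over the interval $q_j^{-1}(y)$, or its value there if that interval is a point. Then $\bar\psi$ is monotone in the same direction, and

$$T_{ij}\psi(u)=\mathbb E[\bar\psi(Y_j)\mid Y_i=q_i(u)].$$

So $T_{ij}$ preserves or reverses the direction of monotonicity according to the sign of the pair. By antibalance, $T=T_{12}T_{23}T_{31}$ reverses it, and so does the adjoint of $T$. The kernel of $T$ is

$$t(u,y)=\iint c_{12}(u,v)\,c_{23}(v,w)\,c_{31}(w,y)\,dv\,dw .$$

**Step 2: the trace is at most one.** Let $F(u,y)=\int_0^yt(u,y')\,dy'$. As a function of $u$, this is $T\mathbf 1_{(0,y]}$, so it is nondecreasing.

Choose a set $E$ of full measure on which $t(u,\cdot)$ is a probability density and $F(\cdot,y)$ is nondecreasing for all rational $y$. By continuity in $y$, the monotonicity then holds for all $y$. Hence $\phi(u)=F(u,u)$ is nondecreasing on $E$. Extend it to a nondecreasing function from $(0,1)$ to $[0,1]$.

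For $u<u+h$ in $E$,

$$\frac{\phi(u+h)-\phi(u)}h\ \ge\ \frac{F(u,u+h)-F(u,u)}h=\iint c_{12}(u,v)\,c_{23}(v,w)\Big[\frac1h\int_u^{u+h}c_{31}(w,y)\,dy\Big]dv\,dw .$$

By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $u$ the bracket tends to $c_{31}(w,u)$ for almost every $w$. Fatou's lemma gives $\phi'(u)\ge t(u,u)$ almost everywhere. Thus

$$\mathbb E\,e^{\omega}=\int_{\{c>0\}}c_{12}c_{23}c_{31}\ \le\ \int_0^1t(u,u)\,du\ \le\ \int_0^1\phi'(u)\,du\ \le\ 1.\tag{S1}$$

Since $\omega\le e^\omega-1$, we obtain $\mathbb E\,\omega\le0$.

**Step 3: consequences of equality.** Suppose $\mathbb E\,\omega=0$. Then $\omega=0$ almost surely, and every inequality in Eq. (S1) is an equality. Hence

$$c=c_{12}c_{23}c_{31}\quad\text{almost everywhere on }(0,1)^3.\tag{S2}$$

It follows that $t(u,u)=1$ and $\phi'(u)\ge1$ almost everywhere. Because $\phi$ takes values in $[0,1]$, this forces $\phi(u)=u$. The same argument applies to the adjoint, so for almost every $u$,

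$$\int_0^ut(u,y)\,dy=\int_0^ut(y,u)\,dy=u .$$

Splitting the square $(0,\frac12)^2$ along its diagonal shows that $t$ has integral $\frac14$ over it. Equivalently,

$$\mathrm{Cov}(\psi_0,T\psi_0)=0,\qquad\psi_0=\mathbf 1_{(0,1/2]}.\tag{S3}$$

**Step 4: two pairs are independent.** If the pair $(i,j)$ is dependent, then $T_{ji}\chi$ is nonconstant for some $\chi=\mathbf 1_{(0,y]}$. For every bounded nonconstant monotone $\psi$, Chebyshev's inequality gives

$$\mathrm{Cov}(\chi,T_{ij}\psi)=\mathrm{Cov}(T_{ji}\chi,\psi)\ne0 .$$

So the operator of a dependent pair sends nonconstant monotone functions to nonconstant monotone functions.

If all three pairs were dependent, $T\psi_0$ would be nonconstant and monotone, contradicting Eq. (S3). After relabelling, we may therefore take $c_{31}=1$. Integrating Eq. (S2) over the second variable shows that $T_{12}T_{23}$ sends every function to a constant. Hence $(1,2)$ or $(2,3)$ is independent too. ∎

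### C. Proof of Theorem 1

Let $L$ be disjoint from $\{i,j,k\}$. The total correlation of the triple given $\mathbf X_L$ has finite mean, so it is finite almost surely. Lemma 1 gives

$$I(X_i;X_j;X_k\mid\mathbf X_L)\le0.\tag{S4}$$

Order the variables so that $S$ comes first. The triangle sum (3) for $\mathbf X_S$ is then part of the triangle sum for $\mathbf X$. Hence $\Omega(\mathbf X)\le\Omega(\mathbf X_S)\le0$.

Suppose $\Omega(\mathbf X)=0$. Each quantity in Eq. (S4) appears in Eq. (3) for an ordering that begins with $i,L,j,k$. All these quantities therefore vanish. Adding conditioning variables one at a time gives

$$I(X_i;X_j\mid\mathbf X_L)=I(X_i;X_j)\quad\text{for all }L\text{ disjoint from }\{i,j\}.$$

The equality case of Lemma 1, with $L=\varnothing$, shows that the dependent pairs form a matching $M$. By the chain rule,

$$TC(\mathbf X)=\sum_{i<j}I(X_i;X_j\mid\mathbf X_{<i})=\sum_{ij\in M}I(X_i;X_j).$$

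The difference between the two ends of this identity is the relative entropy of the law of $\mathbf X$ with respect to the product of the laws of the matched pairs and unmatched variables. These groups are therefore mutually independent. The converse follows from additivity of $\Omega$. ∎

### D. Gaussian and log-concave systems

Take a nonsingular Gaussian system with an antibalanced correlation graph. Reflecting a variable preserves the sign product of every triple, so we may assume $\Sigma_{ij}\le0$ for $i\ne j$. Conditioning on $X_l$ replaces $\Sigma_{ij}$ by

$$\Sigma_{ij}-\Sigma_{il}\Sigma_{lj}/\Sigma_{ll}\le0 .$$

By induction, all conditional covariances between distinct variables are nonpositive. A Gaussian pair with nonpositive covariance has sign $-1$, so the system is conditionally antibalanced.

For Eq. (4), the total correlation is at most the relative entropy with respect to $\prod_{i\ge1}f_i$. This is finite because $f_0$ is bounded.

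Negative dependence of such laws is classical [16], and we recall the argument. Given any $\mathbf X_L$, the pair $(X_i,X_j)$ has density proportional to $f_i(x)f_j(y)g(x+y)$. The function $g$ is log-concave, since convolution preserves log-concavity on both $\mathbb R$ and $\mathbb Z$ [17]. For $x<x'$ and $y<y'$,

$$g(x+y)\,g(x'+y')\le g(x+y')\,g(x'+y).$$

Multiply by $f_j(y)f_j(y')$ and integrate over $y\le\theta<y'$. This shows that $P(X_j>\theta\mid X_i=x,\mathbf X_L)$ is nonincreasing in $x$. By symmetry, the pair has sign $-1$.

Finally, strict log-concavity of $f_0$ makes every pair dependent given all the other variables. The system cannot split into independent groups, so $\Omega<0$ for $N\ge3$.

## II. Derivation of the dynamical results

### A. Correlation inequalities

A function $w\ge0$ on a product of subsets of $\mathbb R$ is $\mathrm{MTP}_2$ if $w(x)w(y)\le w(x\wedge y)w(x\vee y)$, with coordinatewise minimum and maximum. Products of such functions are $\mathrm{MTP}_2$. So is a smooth positive function on a box whose logarithm has nonnegative mixed second derivatives. We use three standard facts.

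**(F1)** Integrating out coordinates against a product measure preserves $\mathrm{MTP}_2$ [18]. A pair with an $\mathrm{MTP}_2$ density has sign $+1$ [14]. Likewise, the rows of an $\mathrm{MTP}_2$ stochastic matrix are stochastically increasing.

**(F2)** Give planar unit vectors the weight $\exp(\sum K_{il}\,s_i\cdot s_l)$ relative to the uniform measure, with all $K_{il}\ge0$. Then the scalar products $s_i\cdot s_l$ have nonnegative means and nonnegative covariances [19].

**(F3)** For a uniform unit vector $s\in\mathbb R^n$, the mean of $\prod_{a=1}^m(s\cdot y_a)$ is zero for odd $m$. For even $m$, it is a positive constant times the sum, over pairings of $\{1,\dots,m\}$, of $\prod_{\{a,b\}}y_a\cdot y_b$. This is Wick's formula with the Gaussian radius factored out.

### B. Proof of Theorem 2

Reflecting variables switches $G$ and preserves each class, so we may assume all edges are positive. Equation (6) is trivial if $A$ or $C$ is empty, so assume both are nonempty.

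In the two vector classes, write $x_i=r_is_i$, with amplitude $r_i>0$ and direction $s_i$. Directions carry the uniform probability measure. In the scalar class, the "amplitude" is $r_i=x_i\in\mathbb R$ and there is no direction. Let $\mu_i$ be the amplitude measure.

Write $a,b,c$ for the values of $\mathbf X_A,X_j,\mathbf X_C$. Their density with respect to $\prod_i\nu_i$ is

$$p(a,b,c)=Z^{-1}w_1(b,a)\,w_2(a,c)\,w_3(c,b).$$

Here $w_1$ collects the edges between $j$ and $A$, $w_3$ those between $j$ and $C$, and $w_2$ all the others. With $\omega$ as in Eq. (2), we first prove

$$\mathbb E\,e^{-\omega/3}\le1.\tag{S5}$$

This part does not use the requirement that edges be nontrivial. In Steps 1–3, we assume that each $\mu_i$ has finite support.

**Step 1: cutting a site.** Replace $j$ by two sites with values $b,b'$ and amplitudes $r,r'$. Give this cut system the weight $w_1(b,a)w_2(a,c)w_3(c,b')$. Let $\bar w(r,r',\mathbf r_{-j})$ be the average of this weight over all directions. On the support of $\mu_j$, define the positive matrix

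$$M(r,r')=\mu_j(r')\sum_{\mathbf r_{-j}}\bar w(r,r',\mathbf r_{-j})\prod_{i\ne j}\mu_i(r_i).$$

We claim that

$$M\text{ is }\mathrm{MTP}_2\qquad\text{and}\qquad\operatorname{tr}M\le Z.\tag{S6}$$

In the scalar class, $\bar w$ is a product of $\mathrm{MTP}_2$ factors, so (F1) gives the first claim. For unit vectors, $M$ has a single entry.

In the planar class, $\bar w$ is the partition function in (F2) for the cut graph, with $K_{il}=J_{il}r_ir_l$. Write $\xi_e$ for the scalar product along an edge $e$. For distinct sites $i,l$ of the cut system and any positive amplitudes,

$$\frac{\partial^2\log\bar w}{\partial r_i\partial r_l}=\sum_e\frac{\partial^2K_e}{\partial r_i\partial r_l}\,\mathbb E\,\xi_e+\sum_{e,e'}\frac{\partial K_e}{\partial r_i}\frac{\partial K_{e'}}{\partial r_l}\,\mathrm{Cov}(\xi_e,\xi_{e'})\ \ge0 .$$

So $\bar w$ is $\mathrm{MTP}_2$, and (F1) applies again.

The second claim is an equality in the scalar class. In the vector classes, fix all amplitudes with $r=r'$, and let $s,s'$ be the directions of the two copies. Expand the exponential weight and average over the other directions one at a time. By (F3), the result is

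$$\sum_{m\ge0}\gamma_m(s\cdot s')^m,\qquad\gamma_m\ge0 .$$

This is largest at $s=s'$, where it equals the averaged weight of the uncut system. Averaging over $s,s'$ and summing over the amplitudes gives $\operatorname{tr}M\le Z$.

**Step 2: the leading eigenvalue is at most $Z$.** Let $\lambda$ be the Perron eigenvalue of $M$, with positive right eigenvector $v$. Label the amplitudes of site $j$ by $1,\dots,m$ in increasing order. The matrix

$$Q(r,r')=\frac{M(r,r')\,v(r')}{\lambda\,v(r)}$$

is stochastic and $\mathrm{MTP}_2$. By (F1), $F(r,y)=\sum_{r'\le y}Q(r,r')$ is nonincreasing in $r$. Therefore

$$\frac{\operatorname{tr}M}\lambda=\operatorname{tr}Q=1+\sum_{r=1}^{m-1}\big[F(r,r)-F(r+1,r)\big]\ge1 .$$

Together with Eq. (S6), this gives $\lambda\le Z$.

**Step 3: Hölder's inequality.** Regard $v$ as a function of $b$ through its amplitude, and set

$$v_C(c)=\int w_3(c,b')\,v(b')\,\nu_j(db'),\qquad v_A(a)=\int w_2(a,c)\,v_C(c)\,\nu_C(dc).$$

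Then

$$\int w_1(b,a)\,v_A(a)\,\nu_A(da)=\lambda\,v(b).$$

In the vector classes, this uses rotation invariance: the left side does not depend on the direction of $b$, so it equals its average over that direction, which is $(Mv)(r)$.

Define

$$Q_1(a|b)=\frac{w_1(b,a)v_A(a)}{Z\,v(b)},\qquad Q_2(c|a)=\frac{w_2(a,c)v_C(c)}{v_A(a)},\qquad Q_3(b|c)=\frac{w_3(c,b)v(b)}{v_C(c)} .$$

Their integrals over their first arguments are $\lambda/Z$, $1$ and $1$. Their product is $p(a,b,c)$. Hence

$$e^{-\omega}=\frac{Q_1(a|b)}{p(a|b)}\cdot\frac{Q_2(c|a)}{p(c|a)}\cdot\frac{Q_3(b|c)}{p(b|c)} .$$

Each ratio has expectation at most one. Hölder's inequality with exponents $3,3,3$ gives Eq. (S5).

**Step 4: general amplitudes.** The weight in Eq. (5) is bounded away from zero on bounded sets. Since $0<Z<\infty$, each $\mu_i$ is finite on bounded sets.

Restrict all amplitudes to $[-R,R]$, with $R$ large enough that each restricted measure is nonzero. Inside the weight, round each amplitude up to the grid $\mathbb Z/m$. The resulting joint and marginal densities depend only on the rounded amplitudes and the directions. Steps 1–3 therefore give Eq. (S5) for this model.

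As $m\to\infty$, these densities converge uniformly and stay bounded away from zero. So Eq. (S5) holds for the restricted model without rounding.

As $R\to\infty$, the partition function and the unnormalized marginal densities increase to those of the full model. The limits are positive and almost everywhere finite. Thus $p\,e^{-\omega/3}$ converges almost everywhere, and Fatou's lemma proves Eq. (S5) in general.

Finally, $\omega\ge3(1-e^{-\omega/3})$, with equality only at $\omega=0$. This proves Eq. (6), and shows that equality requires $\omega=0$ almost surely.

**Step 5: strictness.** Suppose that $\omega=0$ almost surely, and that $j$ has neighbours $i\in A$ and $k\in C$. Because $p$ is positive, almost everywhere we have

$$p(b|a,c)\,p(a)\,p(c)=p(a|b)\,p(c|b)\,p(b).$$

Multiply by $\psi(a)\chi(c)$, with $\psi,\chi$ bounded, and integrate. This gives

$$\mathrm{Cov}\big(\mathbb E[\psi(\mathbf X_A)\mid X_j],\ \mathbb E[\chi(\mathbf X_C)\mid X_j]\big)=0.\tag{S7}$$

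In the scalar class, the density of $(X_i,X_j)$ is $e^{\Phi_{ij}}$ times a positive $\mathrm{MTP}_2$ function, by (F1). Both factors have cross-ratios at least one. If $X_i$ and $X_j$ were independent, the cross-ratios of the product would equal one almost everywhere. The mixed differences of $\Phi_{ij}$ would then vanish almost everywhere, and by continuity on the supports. This contradicts the definition of an edge.

Thus $(X_i,X_j)$ is dependent and has sign $+1$. For some $\theta$, the function $P(X_i>\theta\mid X_j)$ is nonconstant and nondecreasing. The same holds for $k$, with a possibly different threshold. Chebyshev's inequality now contradicts Eq. (S7).

In the vector classes, orthogonal invariance gives $\mathbb E\,s_i=0$ and

$$\mathbb E[s_i\mid X_j]=\alpha_i(r_j)\,s_j,\qquad\alpha_i(r_j)=\mathbb E[s_i\cdot s_j\mid r_j].$$

Fix all amplitudes and expand the unnormalized mean of $s_i\cdot s_j$. Every term is nonnegative by (F3), and one term is $J_{ij}r_ir_j\int(s_i\cdot s_j)^2>0$. So $\alpha_i>0$, and likewise $\alpha_k>0$. Applying Eq. (S7) to corresponding components of $s_i$ and $s_k$ and summing gives $\mathbb E[\alpha_i\alpha_k]=0$, a contradiction.

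**Step 6: the O-information.** Equations (3) and (6) give $\Omega\ge0$. If a site has two neighbours, order the sites so that it lies between them. Step 5 then gives $\Omega>0$. Otherwise the system consists of independent pairs and single sites, and $\Omega=0$. ∎

### C. Proof of Theorem 3

*Lemma 2*—A system of the form (5) on a bipartite graph with sides $A,B$ has

$$\Omega(\mathbf X)=TC(\mathbf X_A)+TC(\mathbf X_B)\ge0 .$$

*Proof.* The variables in $A$ are independent given $\mathbf X_B$. For $i\in A$, it follows that

$$I(X_i;\mathbf X_{-i})=I(X_i;\mathbf X_B,\mathbf X_{\{l\in A:\,l<i\}}).$$

By the chain rule, these terms sum to $TC(\mathbf X_A)+I(\mathbf X_A;\mathbf X_B)$. The same holds with the sides exchanged. Substitute both sums into Eq. (1), and use $TC(\mathbf X)=TC(\mathbf X_A)+TC(\mathbf X_B)+I(\mathbf X_A;\mathbf X_B)$. ∎

The next lemma is a standard fact about cycles, which we prove for completeness.

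*Lemma 3*—A 2-connected signed graph with no negative odd cycle is bipartite or balanced.

*Proof.* Suppose the graph has an odd cycle $\Delta$ and a negative cycle $\Gamma$. Then $\Gamma$ is even, so we can colour its vertices alternately.

An *ear* is a path that meets $\Gamma$ exactly in its two distinct endpoints and uses no edge of $\Gamma$. Call an ear *bad* if the parity of its length disagrees with the colouring of its endpoints. A bad ear forms an odd cycle with each of the two arcs of $\Gamma$. The signs of these two cycles multiply to $-1$, so one is negative. It therefore suffices to find a bad ear.

If $\Delta$ and $\Gamma$ share at least two vertices, these vertices cut $\Delta$ into ears and edges of $\Gamma$. Since $\Delta$ is odd, one of the ears is bad.

Otherwise, 2-connectivity gives two disjoint paths from $\Gamma$ to $\Delta$, with no interior vertex on either cycle. If the cycles share a vertex, take that vertex as one of the paths. Joining the paths along the two arcs of $\Delta$ gives two ears with the same endpoints and opposite parities. One of them is bad. ∎

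*Proof of Theorem 3.* Assume that $G$ has no negative odd cycle. We prove $\Omega\ge0$ by induction on $N$.

The case $N\le2$ is immediate, and disconnected graphs are handled by additivity. If $G$ is 2-connected, Lemma 3 reduces the claim to Lemma 2 or Theorem 2.

Otherwise, some vertex $j$ separates the remaining sites into nonempty sets $A$ and $C$ with no edge between them. Then $\mathbf X_A$ and $\mathbf X_C$ are independent given $X_j$. Use the ordering $A,j,C$ in the first sum of Eq. (3). By conditional independence, $\mathbf X_C$ can be dropped from the terms indexed by $A$, and $\mathbf X_A$ from those indexed by $C$. The middle term is $I(\mathbf X_A;\mathbf X_C)$. Thus

$$\Omega(\mathbf X)=\Omega(\mathbf X_A,X_j)+\Omega(X_j,\mathbf X_C)+I(\mathbf X_A;\mathbf X_C).$$

Integrating out either side multiplies $\nu_j$ by a positive function that is finite almost everywhere. In the vector classes, this function depends only on the amplitude. Both subsystems are therefore signed pairwise systems on induced subgraphs of $G$, and the induction hypothesis applies.

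Finally, a complete signed graph whose triangles are all positive is balanced, because every cycle can be triangulated. This gives the last assertion of the theorem. ∎

## III. Models and counterexamples

### A. Ising and Stuart–Landau networks

The first half of Eq. (7) follows from Theorem 2. If every triangle is antibalanced, switching makes all $J_{ij}=-1$. With $x_i=(s_i+1)/2$, the law then has the form (4), with $f_0(m)=\exp[-\beta(2m-N)^2/2]$. This proves the second half.

The SL network is

$$dz_j=\Big[z_j(a+\mathrm i\omega_0-|z_j|^2)+\sum_{k\ne j}J_{jk}(z_k-z_j)\Big]dt+\eta\,d\mathcal W_j .$$

Here $J$ is real and symmetric, $\eta>0$, and the $\mathcal W_j$ are independent planar Brownian motions. Put $a_j=a-\sum_{k\ne j}J_{jk}$. For $\omega_0=0$ the drift is a gradient, and the stationary density is proportional to

$$\exp\Big\{\frac2{\eta^2}\Big[\sum_j\Big(\frac{a_j}2|z_j|^2-\frac14|z_j|^4\Big)+\sum_{j<k}J_{jk}\,\mathrm{Re}(z_j\bar z_k)\Big]\Big\}.$$

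A common rotation preserves this law, so it is stationary for every $\omega_0$. It belongs to the planar class. Its total correlation is finite, because the density is bounded and has finite second moments.

### B. Limits of the hypotheses

The first and third examples use $(1+\delta)\log(1+\delta)=\delta+\delta^2/2-\delta^3/6+O(\delta^4)$.

**Covariance signs do not suffice, even for weak dependence.** Let $x\in\{1,2,3\}$ and $y,z\in\{\pm1\}$. Put $f=(-1,1,0)$ and $g=(0,-1,1)$. For small $\epsilon>0$, let

$$p(x,y,z)=\tfrac1{12}\big[1-\epsilon\,(f(x)y+g(x)z+yz)\big].$$

The three covariances are $-\epsilon/3$, $-\epsilon/3$ and $-\epsilon$. In $\Omega=\sum_{i<j}I(X_i;X_j)-TC$, the quadratic terms cancel. The only remaining cubic term is the uniform average of the product of the three perturbations. Hence $\Omega=\epsilon^3/3+O(\epsilon^4)>0$.

**The conditioning cannot be omitted.** Take the seven nonzero parities of three independent fair bits. They are pairwise independent, so every unconditioned triple is antibalanced. However, $TC=4\log2$, and each variable is determined by the others. Equation (1) gives $\Omega=\log2>0$.

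**Hidden units can create synergy.** Let a binary hub be on with probability $\epsilon$. When it is off, three binary leaves are independent and fair. When it is on, all three equal one. Any $m$ leaves have relative entropy $(2^m-1)\epsilon^2/2+O(\epsilon^3)$ with respect to the uniform law. For small $\epsilon$, the three leaves therefore have

$$\Omega=(3\cdot3-3\cdot1-7)\,\frac{\epsilon^2}2+O(\epsilon^3)<0 .$$

By continuity, this persists if each leaf independently equals one with probability slightly below one when the hub is on. The full system is then a ferromagnetic Ising star with finite couplings and fields.

**Reciprocity cannot be omitted.** Let two independent OU variables $X_1,X_2$ drive a third through positive couplings, without feedback. In the stationary state, $X_1$ and $X_2$ are independent, and both are correlated with $X_3$. Hence $\Omega=-I(X_1;X_2\mid X_3)<0$, although the coupling graph has no cycle.
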